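# A short proof of the tree characterization of moral transitive directed acyclic graph Markov models, with a corrected tree Markov property

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 62H99

Keywords: Graphical Markov model; Conditional independence; Decomposable model; Lattice conditional independence model; Labeled tree; Pairwise independence.

## Abstract

Castelo and Siebes (2000) characterized the graphical Markov models that are both decomposable (DEC) and lattice conditional independence (LCI) models through a Markov property on labeled trees. This paper gives a short, self-contained proof that uses no lattice theory, no general theorem on Markov properties, and no densities. The statement needs two corrections. The subtrees hanging from a vertex must be mutually, rather than pairwise, conditionally independent, and the directed pairwise Markov property must be left out of the list of equivalent properties. For non-trivial variables, we determine the trees on which each correction is needed. For distributions with the composition and intersection properties, the equivalences hold as originally printed.

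## 1 Introduction

A graphical Markov model is a family of distributions whose conditional independencies are prescribed by a graph. Undirected graphs give UDG models, chordal graphs give decomposable (DEC) models, and directed acyclic graphs give DAG models; see Lauritzen (1996). The lattice conditional independence (LCI) models of Andersson and Perlman (1993) are those given by transitive DAGs, or TDAGs (Andersson, Madigan, Perlman, & Triggs, 1997).

Castelo and Siebes (2000) introduced tree conditional independence (TCI) models. Their main result, theorem 4.4, is that TCI = DEC∩LCI. It rests on a bijection between moral TDAGs and labeled trees (their theorem 4.1), and on the equivalence of the tree Markov property with the Markov properties of the corresponding TDAG (their theorem 4.3). Their argument passes through join-irreducible elements, maximal chains and rings of moral ancestral sets. It also imports three theorems:

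- the equivalence of the local and global Markov properties for DAGs (Lauritzen, Dawid, Larsen, & Leimer, 1990);
- the equivalence of the lattice and global Markov properties for TDAGs (Andersson et al., 1997);
- the description of DEC∩LCI by moral TDAGs (Andersson, Madigan, Perlman, & Triggs, 1995).

The proof given here uses none of this. Its only probabilistic tools are symmetry and the chain rule for conditional independence. The main observation is that, in a moral TDAG, every global Markov statement is a weakening of a *single* lattice statement, which can be written down explicitly.

The printed theorems 4.3 and 4.4 are false for general distributions. For three leaves attached to the root, the printed tree property asks only for pairwise independence, although the authors' own example reads this tree as the model of complete independence. We adopt that intended reading. In addition, their theorem 4.3 lists the directed pairwise Markov property, which is in general too weak. With these two corrections we prove all three theorems, for all trees and all distributions. These remarks concern the report of 2000; the journal version (Castelo & Siebes, 2003) has not been consulted.

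The graph theory involved is classical. Comparability graphs of rooted trees go back to Wolk (1962) and Golumbic (1978). The closest precedent for our separation argument is Letac and Massam (2007, proposition 2.2), who describe the minimal separators of these graphs by paths to the root.

Sections 2 and 3 fix the notation and recall the Markov properties. Section 4 contains the whole proof. Section 5, which the proof does not use, examines the two corrections, and section 6 summarizes.

## 2 Background concepts and notation

Let $V$ be a finite set and $P$ a distribution on a product $\mathcal X=\times_{v\in V}\mathcal X_v$ of non-empty measurable spaces. For subsets $A,B,S\subseteq V$, possibly empty or overlapping, $A\perp B\mid S$ means that $x_A$ and $x_B$ are conditionally independent given $x_S$ under $P$. This relation is symmetric in $A$ and $B$. It holds iff $E[f\mid x_{B\cup S}]=E[f\mid x_S]$ almost surely for every bounded measurable $f(x_A)$. In particular, elements of $S$ may be added to or removed from either side.

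The tower property of conditional expectations gives the standard *chain rule* (cf. Dawid, 1979):

$$A\perp B_1\cup\dots\cup B_k\mid S\iff A\perp B_i\mid S\cup B_1\cup\dots\cup B_{i-1}\ \text{ for all } i. \tag{C}$$

It implies the *weakening rule*: if $A'\subseteq A$, $B'\subseteq B$ and $S\subseteq S'\subseteq A\cup B\cup S$, then

$$A\perp B\mid S\ \Longrightarrow\ A'\perp B'\mid S'. \tag{W}$$

Indeed, (C) for the three sets $S'\cap B,\ B',\ B$ gives $A\perp B'\mid S\cup(S'\cap B)$, and the same step on the other side gives (W).

In a DAG $G$ on $V$, we write $pa(v)$, $an(v)$ and $nd(v)$ for the parents, ancestors and non-descendants of $v$. None of these sets contains $v$. The DAG is *transitive* if $pa(v)=an(v)$ for all $v$, and *moral* if any two parents of a vertex are adjacent. A set is *ancestral* if it contains the ancestors of its members, and $An(A)$ is the smallest ancestral set containing $A$. The subgraph induced by $A$ is $G_A$.

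The *skeleton* $G^u$ is obtained by dropping directions, and $G^m$ by also joining every two vertices with a common child. In an undirected graph, $S$ *separates* $A$ from $B$ if every path from $A$ to $B$ meets $S$. The graph is *chordal* if every cycle of length at least four has a chord.

A *tree* will always be a tree $T$ on $V\cup\{\rho\}$, rooted at an extra vertex $\rho$ that carries no variable and is drawn at the top. The *depth* of a vertex is its distance from $\rho$. The vertices immediately below a vertex are its *successors*, and distinct successors of the same vertex are *siblings*. The *meet* of a set of vertices is the deepest vertex common to their paths to $\rho$. We write:

- $mp(m)$, the *meet path*, for the set of vertices other than $\rho$ on the path from $m$ to $\rho$;
- $D_v$ for the vertex set of the subtree rooted at $v$, including $v$;
- $R_v$ for the union of the sets $D_w$ over the siblings $w$ of $v$.

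## 3 Graphical Markov models

**Definition 3.1.** *Undirected global Markov property (UGMP)*

$P$ satisfies the UGMP for an undirected graph $H$ if $A\perp B\mid S$ whenever $A,B,S$ are disjoint and $S$ separates $A$ from $B$ in $H$.

**Definition 3.2.** *Directed Markov properties (DPMP, DLMP, DGMP)*

For a DAG $G$, the distribution $P$ satisfies

- the *pairwise* property (DPMP) if $u\perp v\mid nd(u)\setminus\{v\}$ for all $u$ and all $v\in nd(u)\setminus pa(u)$;
- the *local* property (DLMP) if $v\perp nd(v)\mid pa(v)$ for all $v$;
- the *global* property (DGMP) if $A\perp B\mid S$ whenever $A,B,S$ are disjoint and $S$ separates $A$ from $B$ in $(G_{An(A\cup B\cup S)})^m$.

**Definition 3.3.** *Lattice conditional independence Markov property (LCIMP)*

$P$ satisfies the LCIMP for a TDAG $G$ if $A\perp B\mid A\cap B$ for all ancestral sets $A,B$. The *directed tree* property (DTCIMP) requires this only for those ancestral sets in which $an(v)\cup\{v\}$ is complete for every member $v$.

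The sets of distributions on $\mathcal X$ satisfying the UGMP, the DGMP and the LCIMP are, respectively, the *UDG model* $\mathbf U_{\mathcal X}(H)$, the *DAG model* $\mathbf D_{\mathcal X}(G)$ and the *LCI model* $\mathbf L_{\mathcal X}(G)$. A *DEC model* is the UDG model of a chordal graph.

## 4 Moral TDAG models as TCI models

Given a tree $T$, let $G_T$ be the directed graph on $V$ in which $u\to v$ iff $u\ne v$ and $u$ lies on the path from $v$ to the root. It is acyclic and transitive. It is also moral, because the parents of a vertex lie on one path to the root.

**Theorem 4.1.** *The map $T\mapsto G_T$ is a bijection from the labeled trees on $V\cup\{\rho\}$ onto the moral TDAGs on $V$.*

*Proof.* In a moral TDAG $G$, the arrows order each set $pa(v)$ linearly. Let $p(v)$ be its last element, or $\rho$ if it is empty. If $p(v)\neq\rho$, transitivity gives $pa(p(v))=pa(v)\setminus\{p(v)\}$. Hence $p(v),p(p(v)),\dots$ runs through $pa(v)$ and ends at $\rho$. The $|V|$ edges $\{v,p(v)\}$ therefore connect $V\cup\{\rho\}$ and form a tree $T$ with $G_T=G$. In any tree with this property the vertex immediately above $v$ must be $p(v)$, so $T$ is unique. □

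From now on, parents and ancestors of a vertex of $T$ are taken in $G_T$. Thus $pa(v)=mp(m)$ when $v$ is a successor of $m$.

**Definition 4.1.** *Tree conditional independence Markov property (TCIMP)*

$P$ satisfies the TCIMP for $T$ if, for every $m\in V\cup\{\rho\}$, the subtrees rooted at the successors of $m$ are mutually independent given $mp(m)$. The set $\mathbf T_{\mathcal X}(T)$ of these distributions is the *TCI model* of $T$.

Mutual independence says that each subtree is independent of the union of the others. So the TCIMP reads

$$D_v\perp R_v\mid pa(v)\qquad\text{for all } v\in V. \tag{1}$$

**Theorem 4.2.** *Let $G=G_T$ be a moral TDAG. For every distribution $P$ on $\mathcal X$,*

$$\mathrm{TCIMP}\Leftrightarrow\mathrm{DLMP}\Leftrightarrow\mathrm{LCIMP}\Leftrightarrow\mathrm{DTCIMP}\Leftrightarrow\mathrm{DGMP}\Leftrightarrow\mathrm{UGMP},$$

*where the TCIMP is that of definition 4.1 and the UGMP refers to $G^u$. Hence*

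$$\mathbf T_{\mathcal X}(T)=\mathbf L_{\mathcal X}(G)=\mathbf D_{\mathcal X}(G)=\mathbf U_{\mathcal X}(G^u).$$

*Proof.* Every set $an(v)\cup\{v\}$ is complete, so the DTCIMP and the LCIMP are the same condition. The rest is one cycle of implications.

(a) *TCIMP ⇒ DLMP.* Let $v=v_1,v_2,\dots,v_k,\rho$ be the path from $v$ to the root, and put $R_i=R_{v_i}$. Then $nd(v)=pa(v)\cup R_1\cup\dots\cup R_k$. The subtree $D_{v_i}$ contains $v_1,\dots,v_i$ and $R_1,\dots,R_{i-1}$. Thus (W) turns statement (1) for $v_i$ into

$$v\perp R_i\mid pa(v)\cup R_1\cup\dots\cup R_{i-1}.$$

By (C), $v\perp nd(v)\mid pa(v)$.

(b) *DLMP ⇒ LCIMP.* Let $A,B$ be ancestral. List $B\setminus A$ as $b_1,\dots,b_k$ by non-decreasing depth, and put $S_i=(A\cap B)\cup\{b_1,\dots,b_{i-1}\}$. Since $B$ is ancestral, $pa(b_i)\subseteq S_i$. Since $A$ is ancestral and omits $b_i$, and no earlier $b_j$ is deeper than $b_i$, we have $A\cup S_i\subseteq nd(b_i)$. The DLMP and (W) give $A\perp b_i\mid S_i$. By (C), $A\perp B\mid A\cap B$.

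(c) *LCIMP ⇒ DGMP.* Let $A,B,S$ be disjoint, with $S$ separating $A$ from $B$ in $(G_{An(A\cup B\cup S)})^m$. Put

$$U=\bigcup_{u\in An(A)\setminus S}D_u,\qquad L=U\cup An(A),\qquad M=V\setminus U.$$

The set $M$ is ancestral because $U$ is a union of subtrees. The set $L$ is ancestral because an ancestor of a vertex of $D_u$ lies in $D_u$ or in $an(u)$.

Suppose some $b\in B$ lies in $D_u$ with $u\in An(A)\setminus S$. Then $u$ is equal or adjacent to $b$, and also equal or adjacent to some $a\in A$. So $a,u,b$ yields a path in $(G_{An(A\cup B\cup S)})^m$ that avoids $S$, a contradiction. Therefore

$$A\subseteq L,\qquad B\subseteq M,\qquad L\cap M=An(A)\setminus U\subseteq S\subseteq V=L\cup M.$$

By (W), the lattice statement $L\perp M\mid L\cap M$ gives $A\perp B\mid S$.

(d) *DGMP ⇒ UGMP.* As $G$ is moral, $(G_{An(A\cup B\cup S)})^m$ is a subgraph of $G^u$. Separation in $G^u$ implies separation in this subgraph.

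(e) *UGMP ⇒ TCIMP.* Every edge of $G^u$ that leaves $D_v$ ends in $pa(v)$. So $pa(v)$ separates $D_v$ from $R_v$, which gives (1). □

It remains to see that every model in DEC∩LCI comes from a moral TDAG. This fact is due to Andersson et al. (1995), and two test distributions suffice to prove it.

Call a variable *trivial* if its space has no measurable subsets other than the empty set and the whole space. In every other space fix two points, named 0 and 1, that a measurable set separates. For distinct non-trivial $a,b,c$, define two distributions in which all variables not mentioned are constant:

- under $P_{abc}$, the variables $x_a,x_b$ are independent fair bits and $x_c=x_a+x_b \bmod 2$;
- under $Q_{ab}$, the variables $x_a,x_b$ equal one and the same fair bit.

The first is Bernstein's classical example of pairwise independence without mutual independence.

**Lemma 4.1.** *If $P_{abc}\in\mathbf U_{\mathcal X}(H)$, then $Q_{ab}\in\mathbf U_{\mathcal X}(H)$.*

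*Proof.* The statement $a\perp b\mid V\setminus\{a,b\}$ fails under $P_{abc}$, so $a$ and $b$ are adjacent in $H$. Of two disjoint sets separated in $H$, one therefore contains neither $a$ nor $b$, and is constant under $Q_{ab}$. □

We now reach the main theorem.

**Theorem 4.3.** *On any product space $\mathcal X$, with TCI models as in definition 4.1,*

$$\mathrm{TCI}=\mathrm{DEC}\cap\mathrm{LCI}=\mathrm{UDG}\cap\mathrm{LCI}.$$

*Proof.* In a cycle of the skeleton of $G_T$, the two neighbors of a deepest vertex are parents of it, and hence adjacent. So this skeleton is chordal, and theorem 4.2 gives TCI ⊆ DEC∩LCI ⊆ UDG∩LCI.

Conversely, let $\mathbf L_{\mathcal X}(G)=\mathbf U_{\mathcal X}(H)$ for a TDAG $G$. We may delete all arrows at trivial variables. This leaves a TDAG with the same model, because the traces of the ancestral sets on the non-trivial variables do not change.

Suppose that $a\to c\leftarrow b$ with $a,b$ non-adjacent. An ancestral set containing $c$ contains $a$ and $b$. So the traces of two ancestral sets on $\{a,b,c\}$ are either nested or equal to $\{a\}$ and $\{b\}$. In both cases the lattice statement holds under $P_{abc}$. Thus $P_{abc}$ belongs to the model, and by lemma 4.1 so does $Q_{ab}$.

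By transitivity, $An(\{a\})\cap An(\{b\})$ contains neither $a$ nor $b$. The LCIMP then makes $x_a$ and $x_b$ independent under $Q_{ab}$, which is false. Hence $G$ is moral, and $\mathbf L_{\mathcal X}(G)$ is a TCI model by theorems 4.1 and 4.2. □

## 5 Pairwise Markov properties for TCI models

This section compares theorem 4.2 with the statement printed in Castelo and Siebes (2000). Their definition 4.3 amounts to the following condition.

**Definition 5.1.** *Pairwise TCIMP*

$P$ satisfies the pairwise TCIMP for $T$ if $D_u\perp D_w\mid mp(m)$ whenever $D_u$ and $D_w$ are disjoint and $m$ is the meet of $u$ and $w$.

By (W), it is enough to require this for siblings $u,w$. The condition is therefore definition 4.1 with "pairwise" in place of "mutually".

Pairwise Markov properties commonly need one or both of the following assumptions on $P$ (Sadeghi & Lauritzen, 2014), stated for disjoint sets:

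- *composition*: $A\perp B\mid S$ and $A\perp C\mid S$ imply $A\perp B\cup C\mid S$;
- *intersection*: $A\perp B\mid S\cup C$ and $A\perp C\mid S\cup B$ imply $A\perp B\cup C\mid S$.

**Proposition 5.1.** *The TCIMP implies the pairwise TCIMP. The converse holds if $P$ satisfies composition, or if no vertex of $T$, the root included, has more than two successors. For every other tree, if no variable is trivial, the converse fails for some $P$, and the distributions satisfying the pairwise TCIMP do not form a UDG model.*

*Proof.* Mutual independence implies pairwise independence, and the two agree for at most two subtrees. Under composition, the statements $D_v\perp D_w\mid pa(v)$ for the siblings $w$ of $v$ combine into (1).

Now let $a,b,c$ be three successors of $m$, and consider a statement $D_u\perp D_w\mid pa(u)$ for siblings $u,w$ under $P_{abc}$. Either one side is constant, or $u,w$ are two of $a,b,c$ and the statement says that two of the three bits are independent. So $P_{abc}$ satisfies the pairwise TCIMP, while it violates the TCIMP at $m$. Since $Q_{ab}$ violates $D_a\perp D_b\mid mp(m)$, lemma 4.1 proves the last assertion. □

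It is known that the DPMP is weaker than the DLMP for general DAGs (Lauritzen, 1996, section 3.2.2). The usual counterexample, which makes several variables identical, also settles the case of moral TDAGs.

**Proposition 5.2.** *The TCIMP for $T$ implies the DPMP for $G_T$. The converse holds if $P$ satisfies intersection, or if some path starting at the root omits at most one vertex of $T$. For every other tree, if no variable is trivial, the converse fails for some $P$.*

*Proof.* By theorem 4.2, the TCIMP is equivalent to the DLMP, which implies the DPMP by (W). Under intersection, the DPMP statements for a fixed $u$ combine, one vertex $v$ at a time, into the DLMP statement for $u$.

Suppose a path from the root omits at most one vertex. If there are no siblings, the TCIMP is vacuous. Otherwise the only siblings are a leaf $w$ and a vertex $v_1$ whose subtree is a downward path $v_1,\dots,v_k$. The DPMP gives $w\perp v_i\mid pa(w)\cup\{v_1,\dots,v_{i-1}\}$. By (C), $w\perp D_{v_1}\mid pa(w)$, which is the TCIMP.

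Any other tree has at least three leaves, or has two leaves that are each at least two steps below their meet. Let $W$ consist of three leaves in the first case, and of the two leaves and the vertices immediately above them in the second. Each member of $W$ is non-adjacent in $G_T$ to two other members.

Let all variables in $W$ equal one fair bit, and let the others be constant. In each DPMP statement, either one side is constant or the conditioning set meets $W$ and determines the bit. So the DPMP holds. If $m$ is the meet of $W$, then $mp(m)$ misses $W$, while at least two subtrees hanging from $m$ meet $W$. So the TCIMP fails. □

Both corrections are therefore necessary in general. On the other hand, the printed list of equivalences holds on every tree for distributions satisfying composition and intersection, such as non-singular normal distributions.

## 6 Discussion

With mutual independence in the tree Markov property, the identity TCI = DEC∩LCI follows from three elementary arguments. The tree is found by joining each vertex to its last parent. The Markov properties are linked by one cycle of implications. Two distributions on at most three bits exclude immoralities.

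Steps (a) and (b) of the cycle use the familiar technique of applying the chain rule along an ordering, as in Lauritzen et al. (1990), and the implication in (b) is known for all DAGs (Andersson et al., 1997). The main saving is in step (c). For a general DAG, the standard proof reaches the global property by induction on the number of vertices, with cases according to the position of a terminal vertex. For a moral TDAG, it suffices to exhibit the two ancestral sets $L$ and $M$.

Castelo and Siebes argue for TCIMP ⇒ DGMP by showing that a meet path separates two subtrees. That observation is essentially step (e), and it yields the opposite implication. Steps (a) to (c) supply the missing direction.
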